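# Asymmetric Bilinear Projections for Locality-Sensitive Binary Codes: From Rank 1/ε to Rank log³(1/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive binary codes built from dense Gaussian projections have an expected Hamming distance that depends only on Euclidean distance. Bilinear projections of matrix data need much less storage, but they lose this property, and longer codes do not restore it. In this paper we determine how many bilinear terms each bit must read, its *rank*, to reproduce the dense distance curve within $\varepsilon$ on all pairs. We address two questions: (1) what rank is needed when the projections and the quantizer may be chosen freely; (2) whether it helps to encode queries and database items differently. For the first question, the answer in large dimension is $\Theta(1/\varepsilon)$. For the second, flipping a fixed one percent of the query bits lowers the answer to $\Theta(\log^3(1/\varepsilon))$. More generally, if the two codes of a $d_w\times d_v$ matrix differ in a fraction $\eta\le1/4$ of their bits, the optimal rank is

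$$\Theta\Big(\min\Big\{d_w,\ d_v,\ \frac{\log^3(2+\eta/\varepsilon)}{\eta+\varepsilon}\Big\}\Big).$$

The lower bound allows arbitrary nonlinear functions of the projections and an unrestricted query encoder. The matching codes are explicit, and $k=O(\varepsilon^{-2}\log N)$ bits computed from $k$ shared bilinear projections suffice for $N$ items.

## 1. Introduction

Similarity search in a large database is often carried out on binary codes, since Hamming distances are cheap to evaluate. Locality-sensitive hashing (LSH) produces such codes without training, by quantizing random projections. With dense Gaussian projections, the probability that a bit separates two items is a known increasing function of their angle [3] or of their Euclidean distance [11]. Sufficiently long codes therefore rank neighbors correctly.

When the items are $d_w\times d_v$ matrices, each dense projection has $d_wd_v$ parameters. A bilinear projection $w^\top Xv$ has only $d_w+d_v$. Gong et al. [5] used bilinear projections for binary codes, and Kim and Choi [7] analyzed a bilinear version of LSH from shift-invariant kernels (LSH-SIK) [11].

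Kim and Choi found that the bilinear kernel is not Gaussian. It depends on all singular values of $X-Y$. At Frobenius distance 2, it equals $0.447$ if $X-Y$ has rank one, and it approaches $0.135$ if $X-Y$ has many equal singular values. A farther item can thus look closer at every code length. They control this discrepancy through assumptions on the data.

In this paper we ask what it costs to remove the discrepancy for all data. We let each bit read $r$ bilinear terms and consider two questions:

- How large must $r$ be to reproduce the Hamming distances of LSH-SIK within $\varepsilon$, if the distribution of the projections and the quantizer are unrestricted?
- Can $r$ be smaller if queries are encoded differently from database items?

We show that a single encoder needs rank $\Theta(1/\varepsilon)$, so simply summing independent terms is optimal. If the query code is XORed with a fixed mask of constant density, the necessary and sufficient rank drops to $\Theta(\log^3(1/\varepsilon))$. Theorem 2 gives the whole transition between these regimes, up to constant factors and in every dimension.

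## 2. Related Work

We review LSH-SIK, its bilinear version, and the earlier ideas used in our proofs. Bits take values in $\{\pm1\}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The matrix $G$ and the vectors $w,v,w_l,v_l$ have independent standard Gaussian entries. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. LSH: Shift-Invariant Kernels

Random Fourier features [12] rest on the identity

$$\mathbb E\cos\langle G,Z\rangle=e^{-\|Z\|^2/2}\triangleq\kappa_g(Z).$$

By a *stationary quantizer* we mean a jointly measurable random function $q:\mathbb R\to\{\pm1\}$ such that

$$\mathbb E\,q(x)q(y)=\int\cos(\omega(x-y))\,d\nu(\omega),$$

where $\nu$ is a probability measure on $[0,\infty)$ that is not concentrated at $0$. The dense bit $q(\langle G,X\rangle)$ separates $X$ and $Y$ with probability $D(X-Y)$, where

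$$D(Z)\triangleq\frac{1-K(Z)}2,\qquad K(Z)\triangleq\int\kappa_g(\omega Z)\,d\nu(\omega).\tag{1}$$

This is a strictly increasing function of $\|Z\|$.

LSH-SIK [11] uses $q(x)=\operatorname{sgn}(\cos(x+b)+t)$ with $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$. This quantizer is stationary, and

$$D(Z)=\frac8{\pi^2}\sum_{m\ge1}\frac{1-\kappa_g(mZ)}{4m^2-1}.$$

Our results hold for every stationary quantizer.

### 2.2. Hashing with Bilinear Projections

Kim and Choi [7] replace $\langle G,X\rangle$ by $w^\top Xv$ and compute

$$\kappa_1(Z)\triangleq\mathbb E\cos(w^\top Zv)=\mathbb E\,e^{-\|Z^\top w\|^2/2}=\det(I+ZZ^\top)^{-1/2}.\tag{2}$$

They prove $\kappa_g\le\kappa_1\le\kappa_g^{0.79}$ when the data have norm at most $0.8$ and the ordered eigenvalues of $ZZ^\top$ satisfy $\lambda_1\le0.28\sum_{i\ge2}\lambda_i$. The second condition excludes every nonzero difference of rank at most four.

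Sums of independent rank-one projections were studied for dimension reduction in [13] and for tensor hashing in [15], where the collision guarantees are asymptotic. Delogne and Jacques [4] analyze binary and periodic rank-one features of subspaces, and prove uniform concentration around the kernels that these features induce. These works study particular distributions. We are not aware of an earlier lower bound on the bias of all rank-$r$ codes, or of a construction with rank polylogarithmic in $1/\varepsilon$.

### 2.3. Asymmetric Hashing and Extrapolation

Neyshabur et al. [9] showed that two different encoders can shorten codes exponentially on suitable point sets. Aumüller et al. [2] study which functions of distance are collision probabilities of asymmetric hash pairs. Fourier features with spectral measures that are not positive appear, for example, in [6]. In our problem the target already has an exact symmetric code, and asymmetry serves to reduce the rank.

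Our construction is Richardson extrapolation in $1/r$. The idea of keeping the weights small through Chebyshev-like integer nodes comes from Low, Kliuchnikov and Wiebe [8]; see also [16]. Our lower bound uses averaging over translations, as in [1], and quantitative analytic continuation, which plays a similar role in population recovery [10].

## 3. Analysis of Low-Rank Binary Codes

A *scheme of rank $r\ge1$* is a jointly measurable random pair of functions $h,h':\mathbb R^{d_w\times d_v}\to\{\pm1\}$ such that, almost surely,

$$h(X)=f(W^\top X)\quad\text{for some }W\in\mathbb R^{d_w\times r}\text{ and some function }f.$$

This includes every function of $r$ bilinear projections. It also includes every function of a sketch $W^\top XV$ with $r$ rows. The function $h$ encodes database items. The query encoder $h'$ is unrestricted, although our constructions have $h'=\pm h$.

The scheme is *$(\varepsilon,\eta)$-accurate* if

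$$\Big|\,\mathbb P[h(X)\ne h'(Y)]-\eta-(1-2\eta)D(X-Y)\Big|\le\varepsilon\qquad\text{for all }X,Y.\tag{3}$$

Taking $X=Y$ shows that $\eta$ is, up to $\varepsilon$, the fraction of bits on which the two codes of one item differ. Ordinary codes correspond to $h=h'$ and $\eta=0$. For $\eta<1/2$, the target in (3) orders neighbors exactly as the dense code does.

We first solve the corresponding problem for kernels. We then transfer both bounds to binary codes, and finally show that the bits can share their projections.

### 3.1. Random Fourier Features

Let $A_r=r^{-1/2}\sum_{l=1}^rw_lv_l^\top$. By (2) and independence,

$$\kappa_r(Z)\triangleq\mathbb E\,e^{i\langle A_r,Z\rangle}=\prod_i(1+\lambda_i/r)^{-r/2},$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $ZZ^\top$. The first lemma shows that this kernel is smooth in $1/r$, uniformly in $Z$ and in the dimension.

**Lemma 1.** *For each $Z$ there is a smooth function $F$ on $[0,\infty)$ with $F(0)=\kappa_g(Z)$, $F(1/r)=\kappa_r(Z)$, and*

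$$|F^{(m)}(x)|\le4^m(m!)^2\qquad(x\ge0,\ m\ge1).$$

*Moreover, $0\le\kappa_r(Z)-\kappa_g(Z)\le2/r$.*

*Proof.* Assume $Z\ne0$, and put $F=e^{-L}$ with

$$L(z)=\frac12\sum_i\int_0^{\lambda_i}\frac{dt}{1+tz}.$$

This function has the stated values. Fix $x\ge0$ and let $\tau=\lambda_1/(1+\lambda_1x)$, so that $L(x)\ge\tau/2$.

For complex $z$ with $|z-x|<1/\tau$ and for $0\le t\le\lambda_1$, we have $1+tz=(1+tx)(1+\zeta)$ with $|\zeta|<1$. Since $\operatorname{Re}\frac1{1+\zeta}>\frac12$, it follows that $\operatorname{Re}L(z)\ge L(x)/2\ge\tau/4$. Cauchy's estimate gives

$$|F^{(m)}(x)|\le m!\,\tau^me^{-\tau/4}\le4^m(m!)^2.$$

For $m=1$ the middle expression is at most $4/e<2$. Since $F$ is increasing, the last claim follows. ∎

We next choose ranks for which extrapolation to $x=0$ needs very little negative weight.

**Lemma 2.** *Let $m\ge1$ and $r\ge20m^3$ be integers. Define*

$$r_0=r,\qquad r_j=\Big\lceil\frac{2m^3}{j^2}\Big\rceil+m-j\quad(1\le j\le m),\qquad a_j=\prod_{\substack{0\le i\le m\\ i\ne j}}\frac{r_j}{r_j-r_i}\quad(0\le j\le m).$$

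*Then $r_0>\dots>r_m\ge1$ and $\sum_ja_j=1$. Furthermore,*

$$\sum_j|a_j|\le1+\frac{40m^3}r,\qquad\sup_Z\Big|\sum_ja_j\kappa_{r_j}(Z)-\kappa_g(Z)\Big|\le\frac{32\cdot2^{-m}}r.$$

*Proof.* Put $y_j=2m^3/j^2$. For $1\le j\le m$ we have $y_j\le r_j\le y_j+m\le3m^3/j^2$, and for $1\le i<j$ we have $r_i-r_j\ge y_i-y_j$. Thus the ranks decrease. The $a_j$ are the Lagrange weights at $0$ for the nodes $1/r_j$, so they sum to one.

*Weights:* For $j\ge1$, with products over $i\in\{1,\dots,m\}\setminus\{j\}$,

$$\prod_i\frac{y_j}{|y_j-y_i|}=\prod_i\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!(m+j)!}=2\prod_{l=1}^j\Big(1-\frac j{m+l}\Big)\le2e^{-j^2/(2m)}.$$

Replacing each $y_i$ by $r_i$ multiplies this by at most $(1+j^2/(2m^2))^m\le e^{j^2/(2m)}$. Including the factor $i=0$, we obtain

$$|a_j|\le\frac{2r_j}{r-r_j}\le\frac{12m^3}{rj^2}.$$

Hence $\sum_{j\ge1}|a_j|\le20m^3/r$, and $|a_0|\le1+20m^3/r$.

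*Error:* By the Lagrange remainder formula and Lemma 1, the error is at most

$$\frac{4^{m+1}(m+1)!}{r\prod_{j=1}^my_j}=\frac{4(m+1)2^m}r\Big(\frac{m!}{m^m}\Big)^3.$$

The claim follows from $m!/m^m\le2^{1-m}$ and $m+1\le2^m$. ∎

No other signed mixture of low-rank frequencies does better, apart from a constant factor in the rank. For a finite measure $\mu$ on matrices, write $\hat\mu(Z)=\int e^{i\langle A,Z\rangle}d\mu(A)$. Let $\|\mu\|$ denote its total variation and, when $\mu$ is real, let $\mu_-$ denote its negative part.

**Theorem 1.** *Let $K$ be as in (1), let $r\ge1$, and let $0<\varepsilon\le\delta\le1$. Suppose that $\mu$ is a finite real signed measure on the $d\times d$ matrices of rank at most $r$, with*

$$\sup_Z|\hat\mu(Z)-K(Z)|\le\varepsilon,\qquad\|\mu_-\|\le\delta.$$

*Then, with $c>0$ depending only on $\nu$,*

$$r\ge c\min\Big\{d,\ \frac{\log^3(2\delta/\varepsilon)}\delta\Big\}.$$

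The proof is in Appendix A. It tests $\mu$ against $1-\det(I+uS^2)^{-1/2}$, where $S=AA^\top/d^2$. This function has nonnegative real part for $\operatorname{Re}u>0$, and it distinguishes $\mu$ from the dense spectral measure at $u\approx\delta r$. On the other hand, with $n\approx\log(\delta/\varepsilon)$, accuracy forces the two integrals to agree within about $\delta e^{-n}$ on an interval of length about $n^2$. Analytic continuation makes these facts incompatible unless $n\cdot n^2\lesssim\delta r$.

### 3.2. Bounds on Rank

A general scheme need not be shift-invariant or use Fourier features. It nevertheless gives rise to a signed measure on low-rank matrices.

**Lemma 3.** *If an $(\varepsilon,\eta)$-accurate scheme of rank $r$ exists, then there is a real signed measure $\mu$ on matrices of rank at most $r$ with*

$$\sup_Z|\hat\mu(Z)-(1-2\eta)K(Z)|\le2\varepsilon,\qquad\|\mu_-\|\le\eta+\varepsilon.$$

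*Proof.* Put $\theta=1-2\eta$. Condition (3) says that $|\mathbb E\,h(X)h'(Y)-\theta K(X-Y)|\le2\varepsilon$.

Let $\mathcal F$ be the unitary Fourier transform. Choose a real Schwartz function $\psi$ with $\|\psi\|_2=1$ and with $\mathcal F\psi$ supported in the unit ball. Set $\psi_T(X)=T^{-d_wd_v/2}\psi(X/T)$, and define

$$d\mu_T(A)=\mathbb E\Big[\mathcal F(\psi_Th)(A)\,\overline{\mathcal F(\psi_Th')(A)}\Big]\,dA.$$

Cauchy–Schwarz and Plancherel give $\|\mu_T\|\le1$.

The function $h$ is invariant under translation by $\{X:W^\top X=0\}$. Its distributional Fourier transform is therefore supported on the orthogonal complement of this subspace. Matrices in that complement have their columns in the column span of $W$, so they have rank at most $r$. It follows that $\mu_T$ is supported within distance $1/T$ of the matrices of rank at most $r$.

By Parseval's identity,

$$\hat\mu_T(Z)=\int\psi_T(Y+Z)\psi_T(Y)\,\mathbb E[h(Y+Z)h'(Y)]\,dY.$$

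This is within $2\varepsilon$ of $\theta K(Z)\int\psi_T(Y+Z)\psi_T(Y)\,dY$. The last integral has absolute value at most one and tends to one as $T\to\infty$.

Let $\mu$ be a weak-* subsequential limit of $\mu_T$. Then $\|\mu\|\le1$, and $\mu$ is supported on the closed set of matrices of rank at most $r$. The Fourier transform of any $g\in L^1$ is continuous and vanishes at infinity. Passing to the limit therefore gives

$$\Big|\int g(Z)\big(\hat\mu(Z)-\theta K(Z)\big)\,dZ\Big|\le2\varepsilon\|g\|_1.$$

By continuity, $|\hat\mu-\theta K|\le2\varepsilon$ everywhere. Since $K$ is real and even, we may replace $\mu$ by its real part. Finally,

$$2\|\mu_-\|=\|\mu\|-\hat\mu(0)\le1-\theta+2\varepsilon.\qquad∎$$

**Theorem 2.** *Fix a stationary quantizer. For $0<\varepsilon\le1/8$ and $0\le\eta\le1/4$, let $R$ be the least rank of an $(\varepsilon,\eta)$-accurate scheme on $\mathbb R^{d_w\times d_v}$. Define*

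$$R^*\triangleq\min\Big\{d_w,\ d_v,\ \frac{\log^3(2+\eta/\varepsilon)}{\eta+\varepsilon}\Big\}.$$

*Then $cR^*\le R\le CR^*$, where $C$ is absolute and $c>0$ depends only on the quantizer.*

*Proof.*

*Lower bound:* Restrict the scheme to a $d\times d$ block, where $d=\min(d_w,d_v)$. Divide the measure of Lemma 3 by $1-2\eta\ge1/2$. Theorem 1 applies with error $4\varepsilon$ and $\delta=2\eta+4\varepsilon\le1$, and gives $R\ge cR^*$.

*Upper bound:* The dense code has rank at most $\min(d_w,d_v)$. Multiplying its query bit by an independent sign of mean $1-2\eta$ satisfies (3) with zero error. It remains to attain the third term of $R^*$. Choose the parameters as follows.

- If $\eta\le\varepsilon$, use the single rank $r=r_0=\lceil1/\varepsilon\rceil$ with $a_0=1$.
- If $\eta>\varepsilon$, use Lemma 2 with $m=\lceil\log_2(\eta/\varepsilon)\rceil$ and $r=\lceil20m^3/\eta\rceil$.

In both cases $r\le C\log^3(2+\eta/\varepsilon)/(\eta+\varepsilon)$. Lemmas 1 and 2 give

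$$(1-2\eta)\sum_j|a_j|\le1,\qquad\sup_Z\Big|\sum_ja_j\kappa_{r_j}(Z)-\kappa_g(Z)\Big|\le2\varepsilon.\tag{4}$$

Draw an index and a sign $(J,s)$ by choosing $(j,\operatorname{sgn}a_j)$ with probability $(1-2\eta)|a_j|$. With the remaining probability, take $J=0$ and a uniform sign. Then

$$\mathbb E\big[s\,\mathbf 1_{J=j}\big]=(1-2\eta)a_j,\qquad\mathbb P[s=-1]=\eta.\tag{5}$$

With independent projections and quantizer, define

$$h(X)=q\Big(r_J^{-1/2}\sum_{l=1}^{r_J}w_l^\top Xv_l\Big),\qquad h'(Y)=s\,h(Y).\tag{6}$$

This scheme has rank at most $r$, and

$$\mathbb E\,h(X)h'(Y)=(1-2\eta)\int\sum_ja_j\kappa_{r_j}\big(\omega(X-Y)\big)\,d\nu(\omega).\tag{7}$$

By (4), this is within $2\varepsilon$ of $(1-2\eta)K(X-Y)$, which is (3). ∎

In particular, once both dimensions exceed a constant, no choice of distribution or quantizer makes the error of rank-one codes arbitrarily small. The gain in (6) comes from correlating the flips with the ranks. Some bits of small rank vote with a negative sign, and their bias cancels the bias of the others.

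The same construction recovers Charikar's formula [3] for sign codes of the type used in [5].

**Corollary 1.** *Let $0<\varepsilon\le1/8$ and $0<\eta\le1/4$. In (6), take $q=\operatorname{sgn}$, $m=\lceil3\log_2(1/\varepsilon)+C\rceil$ and $r=\lceil20m^3/\eta\rceil$, where $C$ is a sufficiently large absolute constant. Then, for all nonzero $X,Y$,*

$$\Big|\,\mathbb P[h(X)\ne h'(Y)]-\eta-(1-2\eta)\frac{\angle(X,Y)}\pi\Big|\le\varepsilon.$$

The proof is in Appendix B.

### 3.3. Bounds on Code Length

Using $k$ independent copies of (6) would require up to $kr$ bilinear projections. Algorithm 1 instead draws the terms of all $k$ bits from one pool of $k$ projections. It stores $k(d_w+d_v)$ projection entries, $O(kr)$ indices and signs, and $k$ quantizers.

---

**Algorithm 1.** Masked bilinear LSH

**Input:** a matrix $X$, a code length $k$, and the parameters $(r_j,a_j)$ in (4). All random choices are made once and used for every input.

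**Output:** the database code $H(X)$ and the query code $H'(X)$.

1. Compute $y_i=w_i^\top Xv_i$ for $i=1,\dots,k$.
2. Independently for each of the $k$ bits, draw $(J,s)$ as in (5), a quantizer $q$, independent uniform indices $i_1,\dots,i_{r_J}\in\{1,\dots,k\}$, and independent uniform signs $\xi_1,\dots,\xi_{r_J}$.
3. Set that bit of $H(X)$ to $q\big(r_J^{-1/2}\sum_l\xi_ly_{i_l}\big)$.
4. Obtain $H'(X)$ by flipping the bits with $s=-1$.

---

Sharing makes the bits dependent. The code length given by Hoeffding's inequality for independent dense bits still suffices, up to a constant.

**Theorem 3.** *Let $\varepsilon,\eta$ be as in Theorem 2. Fix $N\ge2$ matrices, and let $k\ge C\varepsilon^{-2}\log N$ for a sufficiently large absolute constant $C$. With probability at least $1-1/N$, every pair $X,Y$ among them satisfies*

$$\Big|\frac1k\,d_{\mathrm{Ham}}\big(H(X),H'(Y)\big)-\eta-(1-2\eta)D(X-Y)\Big|\le3\varepsilon.$$

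The proof is in Appendix C.

## 4. Numerical Illustration

The constants in Lemma 2 are conservative, and cancellation is already visible with two ranks. The ranks $r$ and $r/4$ have weights $4/3$ and $-1/3$, which corresponds to $\eta=1/5$. Table 1 evaluates the closed form $\kappa_r=(1+t/r)^{-r/2}$ for a rank-one difference with $\|Z\|^2=t$. We report no experiments on datasets.

| Kernel | $t=1$ | $t=2$ | $t=4$ | $t=8$ | $t=16$ |
|---|---:|---:|---:|---:|---:|
| $\kappa_1$, as in [7] | 0.1006 | 0.2095 | 0.3119 | 0.3150 | 0.2422 |
| $\kappa_{16}$ | 0.0092 | 0.0219 | 0.0324 | 0.0207 | 0.0036 |
| $(4\kappa_{16}-\kappa_4)/3$ | 0.0011 | 0.0036 | 0.0050 | −0.0033 | −0.0085 |
| $\kappa_{64}$ | 0.0023 | 0.0057 | 0.0084 | 0.0048 | 0.0005 |
| $(4\kappa_{64}-\kappa_{16})/3$ | 0.0001 | 0.0003 | 0.0003 | −0.0006 | −0.0006 |

*Table 1. Difference between each kernel and the Gaussian kernel $e^{-t/2}$.*

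## 5. Conclusions

We have determined, up to constant factors, the rank that bilinear binary codes need in order to reproduce dense LSH-SIK on all pairs of matrices. In large dimension: (1) ordinary codes need rank $\Theta(1/\varepsilon)$, whatever projections and quantizer they use; (2) a query mask of constant density reduces this to $\Theta(\log^3(1/\varepsilon))$, and no other asymmetric scheme with the same $\eta$ does better. The lower bound concerns additive accuracy on the whole matrix space. We do not claim it for restricted datasets or for the angular codes of Corollary 1.

## A. Lower Bound for Signed Spectral Measures

We use two classical facts [14, Sections 1.3 and 4.3].

- *Harnack's inequality.* If $V\ge0$ is harmonic on the right half-plane, then $V(x)\ge(x/y)V(y)$ for real $0<x\le y$.
- *Two-constants theorem.* Let $f$ be holomorphic with $|f|\le M$ on a simply connected domain other than $\mathbb C$. Suppose that $\limsup|f|\le M'\le M$ at each point of a boundary arc whose harmonic measure from $z$ is at least $\vartheta$. Then $|f(z)|\le M(M'/M)^\vartheta$.

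**Lemma 4.** *Let $f$ be holomorphic with $|f|\le1$ on $\Omega=\{u:\operatorname{Re}u>0,\ |u|<2x\}$. Suppose that $|f|\le e^{-a}$ on $(0,\ell]$, where $a\ge0$ and $0<\ell\le x$. Then $|f(x)|\le e^{-a\ell/(3x)}$.*

*Proof.* The map $\zeta=u/(1-u^2/(4x^2))$ takes $\Omega$ conformally onto the right half-plane. It sends $x$ to $4x/3$, and it sends $(0,\ell]$ onto an interval containing $(0,\ell]$.

The map $\zeta\mapsto\sqrt{\zeta^2-\ell^2}$ takes the half-plane slit along $(0,\ell]$ onto the half-plane, and it opens the slit into $[-i\ell,i\ell]$. The harmonic measure of the slit from $4x/3$ is therefore $\frac2\pi\arcsin\frac{3\ell}{4x}\ge\frac\ell{3x}$. Apply the two-constants theorem. ∎

**Proof of Theorem 1.** Constants may depend on $\nu$. We may assume that $\varepsilon$ is below a small constant, since otherwise $r\ge1$ implies the claim. We may also assume that $r\le c_1d$ for a small constant $c_1$, since otherwise the claim again holds. Note that $\|\mu\|=\hat\mu(0)+2\|\mu_-\|\le4$.

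Let $\gamma$ be the law of $\omega G$, where $\omega\sim\nu$, and put $\sigma=\mu-\gamma$. Then $\hat\gamma=K$ and $|\hat\sigma|\le\varepsilon$.

For a frequency matrix $A$, let $s_i$ be the eigenvalues of $S=AA^\top/d^2$, and put

$$p=\sum_is_i,\qquad p_2=\sum_is_i^2,\qquad\rho=p_2e^{-2p}.$$

On the support of $\mu$ we have $p_2\ge p^2/r$.

Dilating both measures preserves the hypotheses, so we may assume that $\nu\{\omega:\omega^2\in[1/4,1/2]\}>0$. Under $\gamma$, $p$ is distributed as $\omega^2\chi^2_{d^2}/d^2$. The probability that $\chi^2_N/N\in[1/2,1]$ is positive for each $N$ and tends to $1/2$. Hence

$$\gamma\{1/8\le p\le1/2\}\ge c\quad\text{uniformly in }d.\tag{8}$$

Say that a function of $A$ has *cost at most $M$* if it is a linear combination of characteristic functions of probability measures, with coefficients of total absolute value at most $M$. Cost is submultiplicative. By Fubini's theorem, such a function $\varphi$ satisfies

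$$\Big|\int\varphi\,d\sigma\Big|\le M\varepsilon.\tag{9}$$

For $\lambda\ge0$, the functions $e^{-\lambda p/2}=\kappa_g(\sqrt\lambda A/d)$ and $\det(I+\lambda S)^{-1/2}=\kappa_1(\sqrt\lambda A/d)$ have cost at most one.

*Step 1: the bound $r\ge c/\delta$.* Let $T=\det(I+S)^{-1/2}-e^{-p/2}$. Since $s-\log(1+s)\ge s^2/(2(1+s))$ and $1+s_i\le e^p$,

$$1\ge T\ge\tfrac12e^{-p/2}\sum_i\big(s_i-\log(1+s_i)\big)\ge\rho/4.$$

For fixed $\omega$, integrating first over $G$ gives

$$\mathbb E\,\kappa_1(\omega G/d)=\mathbb E\exp\Big(-\frac{\omega^2\|w\|^2\|v\|^2}{2d^2}\Big)\le e^{-\omega^2/2}+\frac4d.$$

Here we applied, first to $v$ and then to $w$, the inequality

$$\mathbb E\,e^{-t\|v\|^2/(2d)}=(1+t/d)^{-d/2}\le e^{-t/2}+2/d,$$

which is the rank-one case of Lemma 1. Jensen's inequality gives $\mathbb E[e^{-p/2}\mid\omega]\ge e^{-\omega^2/2}$. Thus $\int T\,d\gamma\le4/d$.

The function $T$ has cost at most two, and $|\mu|=\mu+2\mu_-$. So $\int T\,d|\mu|\le4/d+2\varepsilon+2\delta$, and

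$$\int\rho\,d\gamma\le\frac{16}d,\qquad\int\rho\,d|\mu|\le\frac{16}d+16\delta.\tag{10}$$

On the support of $\mu$ we have $r\rho\ge p^2e^{-2p}\ge(e^{-p}-e^{-2p})^2$. The last function has cost at most four. By (8) and (9), its integral against $|\mu|$ is at least a positive constant when $\varepsilon$ is small. Hence $c/r\le1/d+\delta$. For small enough $c_1$, this implies

$$r\ge c/\delta,\qquad1/d\le\delta,\qquad\int\rho\,d|\sigma|\le48\delta.\tag{11}$$

Put $n=\lfloor\frac1{28}\log(\delta/\varepsilon)\rfloor$. If $n$ is bounded by a constant, then (11) proves the theorem. From now on we assume that $n$ exceeds a sufficiently large constant.

*Step 2: a cutoff and a test function.* Define

$$B=(1-e^{-p})\sum_{j=n}^{2n}\binom{2n}je^{-jp}(1-e^{-p})^{2n-j}.$$

Its cost is at most $2\cdot9^n$. The sum is the probability that a binomial variable with parameters $(2n,e^{-p})$ is at least $n$. Therefore

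$$0\le B\le\min\{1,\ p,\ (4e^{-p})^n\},\qquad B\le16e^{-2p}.\tag{12}$$

The binomial probability is at least $1/2$ when $p\le1/2$. By (8), there is a constant $b\in(0,1]$, independent of $n$ and $d$, with $\int B\,d\gamma\ge3b$. Since $\varepsilon\le e^{-28n}$, (9) gives $\int B\,d\mu\ge2b$.

For $\operatorname{Re}u>0$, using principal branches, put

$$\varphi_u=B\cdot\Big(1-\prod_i(1+us_i^2)^{-1/2}\Big),\qquad Q(u)=\int\varphi_u\,d\mu,\qquad Q_0(u)=\int\varphi_u\,d\gamma.$$

The product has modulus at most one, so $Q$ and $Q_0$ are holomorphic and $0\le\operatorname{Re}\varphi_u\le2$. Each $\log(1+us_i^2)$ has nonnegative real part and modulus at most $|u|s_i^2$. Hence $|\varphi_u|\le B|u|p_2/2\le8|u|\rho$. Using (10), we obtain

$$\operatorname{Re}Q(u)\ge-2\delta,\qquad|Q_0(u)|\le128|u|/d.\tag{13}$$

Write $\Psi=Q-Q_0$.

*Step 3: $\Psi$ is small on an interval of length about $n^2$.* We claim that

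$$|\Psi(u)|\le48\delta e^{-n}\qquad\text{for }0<u\le(n/32)^2.\tag{14}$$

Fix such a $u$. For complex $z$ with $|z|\le2$, let $\lambda_\pm=\sqrt u\,e^{\pm z}$, and define

$$\alpha=\tfrac12(\lambda_++\lambda_-)p,\qquad\beta=\tfrac12\sum_i\sum_\pm\log(1+\lambda_\pm s_i),\qquad\Phi(z)=\int B\,(e^{-\alpha}-e^{-\beta})\,d\sigma.$$

At $z=i\pi/2$ we have $\lambda_\pm=\pm i\sqrt u$, so $\Phi(i\pi/2)=\Psi(u)$. For real $z$, both $e^{-\alpha}$ and $e^{-\beta}$ have cost at most one, so $|\Phi(z)|\le4\cdot9^n\varepsilon$.

On the whole disk, $|\lambda_\pm|\le n/4$ and $|\arg\lambda_\pm|\le2<2\pi/3$. For $\zeta$ in this sector and $0\le t\le1$, we have $|1+t\zeta|\ge1/2$. Integrating over $t$ gives

$$|\log(1+\zeta)|\le2|\zeta|,\qquad|\zeta-\log(1+\zeta)|\le|\zeta|^2.$$

Consequently $|\alpha|,|\beta|\le np/2$ and $|\alpha-\beta|\le n^2p_2/16$. By (12), for $n\ge4$,

$$B\,|e^{-\alpha}-e^{-\beta}|\le4^ne^{-np}\cdot\frac{n^2p_2}{16}\,e^{np/2}\le9^n\rho.$$

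Thus $\Phi$ is holomorphic inside the disk, and $|\Phi|\le48\cdot9^n\delta$ there by (11).

In the upper half-disk of radius 2, the harmonic measure of the diameter from $i\pi/2$ is $1-\frac4\pi\arctan\frac\pi4>\frac17$. The two-constants theorem yields

$$|\Psi(u)|\le48\cdot9^n\delta\,(\varepsilon/\delta)^{1/7}\le48\delta\,(9e^{-4})^n\le48\delta e^{-n},$$

which proves (14).

*Step 4: $\Psi$ is large at a point $x=O(\delta r)$.* Let $U=16r/b^2$. On the support of $\mu$,

$$B\prod_i(1+Us_i^2)^{-1/2}\le p\,(1+Up^2/r)^{-1/2}\le b/4.$$

Since $\int B\,d\mu\ge2b$ and $\|\mu\|\le4$, we get $Q(U)\ge b$. Set

$$x=\min\{1,\ 3\delta/b\}\,U\le48\delta r/b^3.$$

If $3\delta\le b$, Harnack's inequality for $\operatorname{Re}Q+2\delta$ gives $Q(x)+2\delta\ge3\delta$. Otherwise $x=U$ and $Q(x)\ge b$. In both cases $Q(x)\ge b\delta$.

By (13), if $c_1$ is small enough, then $|Q_0|\le b\delta/2$ throughout $\Omega=\{\operatorname{Re}u>0,\ |u|<2x\}$. Therefore

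$$\Psi(x)\ge b\delta/2,\qquad\operatorname{Re}\Psi\ge-3\delta\ \text{ on }\Omega.\tag{15}$$

*Step 5: comparison.* Let $f=\Psi/(\Psi+6\delta)$ on $\Omega$. By (15), the denominator has modulus at least $3\delta$, we have $|f|\le1$, and $f(x)\ge b/13$.

Put $\ell=\min\{x,(n/32)^2\}$. By (14), $|f|\le16e^{-n}\le e^{-n/2}$ on $(0,\ell]$. Lemma 4 now gives

$$\frac{n\ell}{6x}\le\log\frac{13}b.$$

For large $n$ this excludes $\ell=x$. Hence $\ell=(n/32)^2$ and $x\ge cn^3$. Since $x\le48\delta r/b^3$, we conclude that

$$r\ge\frac{cn^3}\delta\ge\frac{c\log^3(2\delta/\varepsilon)}\delta.\qquad∎$$

## B. Angle-Preserving Codes

**Proof of Corollary 1.** Normalize $\|X\|=\|Y\|=1$. For every $j\ge1$, Bernoulli's inequality gives

$$\kappa_g(Z)\le\kappa_j(Z)\le(1+\|Z\|^2)^{-1/2}.$$

Let $A$ be any $A_j$ or $G$, let $y=\langle A,X\rangle$, and let $\xi$ be an independent standard normal variable. For $0<t<1$,

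$$\mathbb P[|y|\le t]\le\sqrt e\;\mathbb E\,e^{-y^2/(2t^2)}=\sqrt e\;\mathbb E\,e^{i\xi y/t}\le\sqrt e\;\mathbb E(1+\xi^2/t^2)^{-1/2}\le\sqrt{et}\;\mathbb E|\xi|^{-1/2}=C\sqrt t.$$

Also $\mathbb P[|y|\ge1/t]\le t^2$, because $\mathbb Ey^2=1$. The same bounds hold for $\langle A,Y\rangle$.

Let $g$ be the odd continuous function that equals one on $[t,1/t]$, vanishes on $[2/t,\infty)$, and is linear on $[0,t]$ and on $[1/t,2/t]$. Replacing both signs by $g$ in $\mathbb E\operatorname{sgn}\langle A,X\rangle\operatorname{sgn}\langle A,Y\rangle$ changes the expectation by at most $C\sqrt t$.

By Cauchy–Schwarz and Plancherel, $g(y)=\int e^{i\alpha y}\tilde g(\alpha)\,d\alpha$ with

$$\|\tilde g\|_1\le C(\|g\|_2+\|g'\|_2)\le Ct^{-1/2}.$$

Hence

$$\mathbb E\,g(\langle A_j,X\rangle)g(\langle A_j,Y\rangle)=\iint\tilde g(\alpha)\tilde g(\beta)\,\kappa_j(\alpha X+\beta Y)\,d\alpha\,d\beta,$$

and the same identity holds for $G$ with $\kappa_g$.

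The dense sign correlation equals $1-2\angle(X,Y)/\pi$ [3]. By Lemma 2 and (5),

$$\Big|\mathbb E\,h(X)h'(Y)-(1-2\eta)\Big(1-\frac{2\angle(X,Y)}\pi\Big)\Big|\le C\Big(\sqrt t+\frac{2^{-m}}t\Big).$$

Taking $t=2^{-2m/3}$ makes the right side $C2^{-m/3}$. This is at most $2\varepsilon$ for the stated $m$. ∎

## C. Concentration with Shared Projections

**Proof of Theorem 3.** Fix a pair and let $Z=X-Y$. Conditionally on the pool $(w_i,v_i)_{i\le k}$, the $k$ products of corresponding bits are independent and identically distributed. Averaging over the indices, signs and quantizer shows that their conditional mean is

$$\widehat M=(1-2\eta)\sum_ja_j\int\Big(\frac1k\sum_{i=1}^k\cos\frac{\omega\,w_i^\top Zv_i}{\sqrt{r_j}}\Big)^{r_j}d\nu(\omega).$$

Replacing each inner average by its expectation gives the right side of (7), which we call $M$.

Fix $j$ and $\omega$, and put $\Gamma=\omega Z/\sqrt{r_j}$. The case $\Gamma=0$ contributes no error, so assume $\Gamma\ne0$. Let

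$$E_i=1-\cos(w_i^\top\Gamma v_i)\in[0,2],\qquad z=\mathbb EE_i,\qquad\hat z=\frac1k\sum_iE_i.$$

By (2),

$$1\ge z\ge1-(1+\|\Gamma\|^2)^{-1/2}\ge\tfrac14\min\{1,\|\Gamma\|^2\}.$$

Since $\mathbb E(w^\top\Gamma v)^4=3\,\mathbb E\|\Gamma v\|^4\le9\|\Gamma\|^4$, we have

$$\mathbb EE_i^2\le\min\{4,\ \tfrac94\|\Gamma\|^4\}\le64z^2.$$

The moment form of Bernstein's inequality gives, for $t\ge2$,

$$\|\hat z-z\|_{L^t}\le C\big(z\sqrt{t/k}+t/k\big).\tag{16}$$

We also have

$$\big|(1-\hat z)^{r_j}-(1-z)^{r_j}\big|\le\min\{r_j,\ 4/z\}\,|\hat z-z|.\tag{17}$$

The bound with $r_j$ holds because both bases lie in $[-1,1]$. For the other bound, suppose first that $|\hat z-z|\le z/2$. Then every intermediate base has absolute value at most $1-z/2$, and $r_j(1-z/2)^{r_j-1}\le2/z$. If instead $|\hat z-z|>z/2$, the left side is at most $2\le4|\hat z-z|/z$.

Combining (16), (17), Minkowski's inequality and the weight bound in (4), we obtain

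$$\|\widehat M-M\|_{L^t}\le C\big(\sqrt{t/k}+rt/k\big).$$

The ranks chosen for (4) satisfy $r\le C/\varepsilon$, because $\log^3(2+x)/(1+x)$ is bounded for $x\ge0$. Take $t=4\log N$. For $k\ge C\varepsilon^{-2}\log N$, Markov's inequality gives $|\widehat M-M|\le2\varepsilon$ except with probability $N^{-4}$.

Conditionally on the pool, Hoeffding's inequality puts the normalized Hamming distance within $\varepsilon$ of $(1-\widehat M)/2$, except with probability $2e^{-2k\varepsilon^2}\le N^{-4}$. By (4) and (7), $(1-M)/2$ is within $\varepsilon$ of $\eta+(1-2\eta)D(Z)$. The three errors add up to at most $3\varepsilon$. A union bound over the $N^2$ ordered pairs gives failure probability at most $2N^{-2}\le1/N$. ∎
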